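\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[On-line tracking: a short proof]
{On-line tracking of a smooth regression function: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of the results of Goldentayer and
Liptser on the recursive estimator of a smooth regression function and its
derivatives, including the Khasminskii--Liptser risk bound on which they
rest. The estimator is compared with finite differences of the function,
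which turns its bias and variance into Riemann sums. The Riccati equation for
the filter gain is solved by dividing one polynomial by $z+w$. The same
argument gives the exact worst-case risk, the sharp width of the boundary
layer, and distinct characteristic roots for every order of smoothness.
\end{abstract}
\maketitle

\section{Introduction.}

Suppose that a function $f$ on $[0,T]$ is to be tracked from the observations
\begin{equation}\label{model}
X_i=f(t_i)+\sigma\xi_i,\qquad t_i=i/n\in[0,T],
\end{equation}
where $\sigma>0$ and the $\xi_i$ are i.i.d. with zero mean and unit variance.
Let $k\ge0$ be an integer, $0<\alpha\le1$ and $\beta=k+\alpha$. We assume that
$f$ lies in the class $\Sigma(\beta,L)$ of $k$ times differentiable functions
with
$$
|f^{(k)}(t)-f^{(k)}(t')|\le L|t-t'|^\alpha .
$$
By the work of Stone \cite{St} and of Ibragimov and Khasminskii \cite{IK}, the
minimax rate for estimating $f^{(j)}$ on this class is
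$n^{-(\beta-j)/(2\beta+1)}$. Following a continuous time construction of Chow,
Khasminskii and Liptser \cite{CKL}, Khasminskii and Liptser \cite{KhL} attained
this rate with the recursion
\begin{equation}\label{est}
\widehat f^{(j)}_i=\widehat f^{(j)}_{i-1}+\frac1n\widehat f^{(j+1)}_{i-1}
+q_j\,n^{-\frac{2\beta-j}{2\beta+1}}\big(X_i-\widehat f^{(0)}_{i-1}\big),
\qquad j=0,\ldots,k.
\end{equation}
Here $\widehat f^{(k+1)}\equiv0$, the initial values $\widehat f^{(j)}_0$ are
fixed constants, and the real vector $\fq=(q_0,\ldots,q_k)^*$ is the filter
gain ($^*$ denotes transposition, without complex conjugation). Their result
can be stated as follows.
\begin{quote}
{\it If the roots of
$$
p(z)=z^{k+1}+q_0z^k+\ldots+q_k
$$
are distinct and lie in the open left half-plane, then the normalized risk
\begin{equation}\label{risk}
\sum_{j=0}^k n^{\frac{2(\beta-j)}{2\beta+1}}
E\big(\widehat f^{(j)}_i-f^{(j)}(t_i)\big)^2
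\end{equation}
stays bounded as $n\to\infty$, uniformly in $f$ and in
$t_i\ge c\,n^{-1/(2\beta+1)}\log n$, for a suitable $c$. Neither can the rates
be improved nor can the boundary layer be removed.}
\end{quote}
For $\beta=k+1$, Goldentayer and Liptser \cite{GL} evaluated the limit
$C(\fq)$ of \eqref{risk}. They also showed that the Kalman gains $\fq(\gamma)$
form a stable one parameter family, over which $C(\fq)$ can be minimized.
Their derivation takes stability and boundedness of the error recursion from
\cite{KhL} and uses the Arzel\`a--Ascoli theorem twice. It also relies on an
auxiliary stochastic model, on the general theory of Riccati equations and on a
scaling formula of Kalachev \cite{K}. Distinctness of the roots is checked
there for $k\le4$.

\begin{remark}\label{rem1}
Two points in these statements have to be made precise. First, uniformity in
$f$ requires a bound on the initial values: otherwise constant functions
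already make the supremum of \eqref{risk} infinite, see \eqref{const}. We
therefore fix an arbitrary $H>0$ and put
$$
\Sigma_H=\{f\in\Sigma(\beta,L):\ |f^{(j)}(0)|\le H,\ j=0,\ldots,k\}.
$$
Second, $C(\fq)$ is obtained in \cite[\S3.3]{GL} by substituting a function
with $f^{(k+1)}\equiv\pm L$ for the supremum over the class. We compute both
quantities. In general they differ (Remark \ref{rem3}).
\end{remark}

In this paper, all of the above is proved from scratch. The main step is to
compare the estimator with the vector of \emph{forward differences} of $f$,
whose last entry is \emph{frozen} at the value being estimated. The error then
obeys an exact linear recursion with no Taylor remainders. One application of
dominated convergence gives the optimal rate and the limiting risk together,
for every $\beta$ and with multiple roots allowed. The facts about the Kalman
gain are read off from one polynomial identity.

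Several ingredients are borrowed. The normalization in Section \ref{sec-3} and
the bound \eqref{power} come from \cite{KhL}, as reported in \cite{GL,GKL}. We
prove that bound by the standard Lyapunov argument, which is used in continuous
time in \cite[Appendix B]{GKL}. Divided differences serve in the error analysis
of sliding mode differentiators, see Seeber \cite{S}. Bias bounds through the
$L_1$ norm of the impulse response are known for high-gain observers
\cite{VK}. The lower bound is a two-point argument of Chapman--Robbins type
\cite{CR}. The Butterworth pattern of the roots is classical in optimal control
\cite{Kal,KS}, and so is the coding of quadratic forms by polynomials in two
variables \cite{WT}. None of these works is needed to follow the proofs.

\section{The risk and the filter gain}\label{sec-2}

\subsection{Preliminaries}

Coordinates are numbered $0,\ldots,k$. Let $a$ be the shift matrix,
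$a(x_0,\ldots,x_k)^*=(x_1,\ldots,x_k,0)^*$, and let
$$
A=(1,0,\ldots,0),\qquad \fb=(0,\ldots,0,1)^*,\qquad B=a-\fq A .
$$
Then $B$ is a companion matrix with characteristic polynomial $p$. The row
$v(z)=(z^k,\ldots,z,1)$ satisfies
\begin{equation}\label{v}
v(z)a=zv(z)-z^{k+1}A,\qquad v(z)\fq=p(z)-z^{k+1},\qquad v(z)\fb=1 .
\end{equation}
In particular, $v(z)B=zv(z)$ whenever $p(z)=0$. We call $\fq$ \emph{stable} if
$$
\lambda_0:=\min\{-\re z:\ p(z)=0\}>0 .
$$
In that case, for any matrix $S$, the equation $BY+YB^*+S=0$ has the unique
solution $Y=\int_0^\infty e^{Bs}Se^{B^*s}ds$.

Write $F(t)=(f(t),\ldots,f^{(k)}(t))^*$, let $\widehat F_i$ be the vector of
the estimates \eqref{est}, and set
$$
h=n^{-\frac1{2\beta+1}},\qquad
C_n=\diag\big(h^{-\beta},h^{1-\beta},\ldots,h^{k-\beta}\big),\qquad
\Delta_i=C_n\big(\widehat F_i-F(t_i)\big).
$$
The risk \eqref{risk} equals $E|\Delta_i|^2$. We regard $f$ as extended to the
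whole line within $\Sigma(\beta,L)$. Any such extension will do; for instance,
$f^{(k)}$ may be kept constant on each side of $[0,T]$.

\subsection{Limit of the risk}

Let $\Phi$ be the set of functions $\varphi$ on $[0,\infty)$ with
$\varphi(0)=0$ and $|\varphi(s)-\varphi(s')|\le L|s-s'|^\alpha$. For a stable
gain define
$$
M(\varphi)=\int_0^\infty e^{Bs}B\fb\,\varphi(s)\,ds,\qquad
P=\sigma^2\int_0^\infty e^{Bs}\fq\fq^*e^{B^*s}ds,\qquad
c_0=\frac{\beta}{(2\beta+1)\lambda_0}.
$$

\begin{theorem}\label{th1}
Let $\fq$ be stable and $c>c_0$. As $n\to\infty$, uniformly in
$f\in\Sigma_H$ and $t_i\in[ch\log n,T]$,
\begin{equation}\label{main}
E\Delta_i=M(\varphi)+o(1),\qquad \Cov\Delta_i=P+o(1),
\end{equation}
where $\varphi(s)=h^{-\alpha}\big(f^{(k)}(t_i)-f^{(k)}(t_i-hs)\big)$.
Uniformly in the same $t_i$:

{\rm(a)} $\displaystyle\sup_{f\in\Sigma_H}E|\Delta_i|^2\to
\overline C(\fq):=\trace P+\sup_{\varphi\in\Phi}|M(\varphi)|^2<\infty$;

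{\rm(b)} if $\beta=k+1$ and $f^{(k+1)}\equiv\pm L$, then
\begin{equation}\label{cost}
E|\Delta_i|^2\to C(\fq):=\trace P+L^2|B^{-1}\fb|^2
=\trace P+\frac{L^2}{q_k^2}\Big(1+\sum_{j=0}^{k-1}q_j^2\Big).
\end{equation}
The boundary layer and the rates are sharp:

{\rm(c)} if $0<c'<c_0$, then $\sup_{f\in\Sigma_H}E|\Delta_i|^2\to\infty$
uniformly in $t_i\le c'h\log n$;

{\rm(d)} for Gaussian noise there is $\kappa>0$ such that, for large $n$, every
estimator $Y$ satisfies
$$
\sup_{f\in\Sigma_H}E\big(Y-f^{(j)}(t)\big)^2\ge\kappa h^{2(\beta-j)},
\qquad 0\le j\le k,\quad 0\le t\le T,
$$
and every $Y$ based on $X_0,\ldots,X_i$ alone satisfies
$$
\sup_{f\in\Sigma_H}E\big(Y-f(t_i)\big)^2\ge\frac{\kappa}{i+1}.
$$
\end{theorem}

Since $h^{2\beta}=1/(nh)$, the last inequality shows that no on-line estimator
keeps the optimal rate when $t_i=o(h)$.

\begin{remark}
Off-line, run \eqref{est} also on the observations in reverse order, changing
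the sign of the estimates of odd derivatives. Theorem \ref{th1} applies to the
reflected function, with a larger $H$. Using this run on $[0,T/2]$ and the
forward run on $(T/2,T]$ gives the optimal rate with no boundary layer.
\end{remark}

\subsection{Explicit formulae}

For $\gamma>0$, the Kalman gain is $\fq(\gamma)=Q(\gamma)A^*/\sigma^2$, where
$Q(\gamma)$ is the positive definite solution of
\begin{equation}\label{ric}
aQ+Qa^*+\gamma^2\fb\fb^*-\sigma^{-2}QA^*AQ=0 .
\end{equation}

\begin{theorem}\label{th2}
Let $\beta=k+1$ and $\omega=(\gamma/\sigma)^{1/(k+1)}$.

{\rm(a)} Equation \eqref{ric} has exactly one positive definite solution. If
$U$ denotes this solution for $\gamma=\sigma=1$, then
\begin{equation}\label{scale}
Q_{jl}(\gamma)=\sigma^2U_{jl}\,\omega^{j+l+1},\qquad
q_j(\gamma)=U_{0j}\,\omega^{j+1}.
\end{equation}
For $\fq=\fq(\gamma)$ the roots of $p$ are
\begin{equation}\label{roots}
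z_l=\omega\exp\Big(\pi\mathrm{i}\,\frac{k+2+2l}{2k+2}\Big),\qquad
l=0,\ldots,k .
\end{equation}
Thus they are distinct for every $k$, and $\fq(\gamma)$ is stable with
$\lambda_0=\omega\sin\frac{\pi}{2k+2}$.

{\rm(b)} For any stable $\fq$, the solution $Y$ of
$BY+YB^*+\sigma^2\fq\fq^*+\gamma^2\fb\fb^*=0$ satisfies $Y\ge Q(\gamma)$, with
equality for $\fq=\fq(\gamma)$.

{\rm(c)} With the convention $U_{0,-1}=1$,
\begin{equation}\label{costg}
C\big(\fq(\gamma)\big)=\sum_{j=0}^k\Big[
\sigma^2\Big(1-\frac{2j+1}{2k+2}\Big)U_{jj}\,\omega^{2j+1}
+L^2U_{0,j-1}^2\,\omega^{2j-2k-2}\Big].
\end{equation}
This function has a unique minimizer $\gamma_*>0$. Under a constraint
$\gamma\ge\gamma_{\min}$, its unique minimizer is
$\gamma^\circ=\max(\gamma_*,\gamma_{\min})$.
\end{theorem}

By Theorem \ref{th1}(a), the estimator with gain $\fq(\gamma^\circ)$ has the
optimal rate.

\subsection{Example 1}

For $k=0$ and $\beta=1$ we have $U=1$, $q_0=\omega$ and
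$C=\sigma^2\omega/2+L^2/\omega^2$. The minimum is attained at
$\omega=(2L/\sigma)^{2/3}$, in agreement with \cite{GL}. Here $\overline C=C$,
because $|M(\varphi)|\le\int_0^\infty\omega e^{-\omega s}Ls\,ds=L/\omega$.

\subsection{Example 2}

For $k=2$ and $\beta=3$, \eqref{roots} gives
$p(z)=z^3+2\omega z^2+2\omega^2z+\omega^3$, and \eqref{bez} below shows that
the diagonal of $U$ is $(2,3,2)$. Hence $c_0=6/(7\omega)$ and
$$
C\big(\fq(\gamma)\big)=
\sigma^2\Big(\frac53\,\omega+\frac32\,\omega^3+\frac13\,\omega^5\Big)
+L^2\Big(\frac1{\omega^6}+\frac4{\omega^4}+\frac4{\omega^2}\Big).
$$

\section{Error analysis}\label{sec-3}

This section contains the proof of Theorem \ref{th1}.

\subsection{Notation}

Put $\eps=1/(nh)=h^{2\beta}$ and $D=I+\eps B$, and let $\fq_n$ be the vector
with entries $q_jh^{2\beta-j}$. Then \eqref{est} reads
\begin{equation}\label{vec}
\widehat F_l=\widehat F_{l-1}+n^{-1}a\widehat F_{l-1}
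+\fq_n\big(X_l-A\widehat F_{l-1}\big),
\end{equation}
and an entrywise check gives
\begin{equation}\label{comm}
C_n(n^{-1}a-\fq_nA)=\eps BC_n,\qquad C_n\fq_n=\sqrt\eps\,\fq,\qquad
C_n\fb=h^{-\alpha}\fb .
\end{equation}

Fix $\lambda\in(0,\lambda_0)$ with $\lambda c>\beta/(2\beta+1)$. The positive
definite matrix $W=\int_0^\infty e^{2\lambda s}e^{B^*s}e^{Bs}ds$ satisfies
$B^*W+WB=-2\lambda W-I$. So, for large $n$,
$$
D^*WD=(1-2\lambda\eps)W-\eps I+\eps^2B^*WB\le e^{-2\lambda\eps}W .
$$
Iterating, we get, with $K$ independent of $n$,
\begin{equation}\label{power}
\|D^r\|\le Ke^{-\lambda r\eps},\qquad r=0,1,\ldots
\end{equation}

\subsection{Normalized errors}

Let $\nabla g(t)=n\big(g(t+1/n)-g(t)\big)$, the mean of $g'$ over $[t,t+1/n]$.
By iteration, $\nabla^jf(t)$ is a weighted mean of $f^{(j)}$ over $[t,t+j/n]$
for $j\le k$. Fix the target index $i$ and define
$$
G_l=\big(f(t_{l+1}),\nabla f(t_{l+1}),\ldots,\nabla^{k-1}f(t_{l+1}),\,
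f^{(k)}(t_i)\big)^*,\qquad
d_l=f^{(k)}(t_i)-\nabla^kf(t_l).
$$
(For $k=0$, $G_l$ consists of the last entry only.) The vector
$G_{l-1}-\fb d_l$ has entries $\nabla^jf(t_l)$, $j=0,\ldots,k$. Therefore
$$
G_l=G_{l-1}+n^{-1}a(G_{l-1}-\fb d_l),\qquad
X_l=A(G_{l-1}-\fb d_l)+\sigma\xi_l .
$$
Subtract the first identity from \eqref{vec}, substitute the second, and apply
\eqref{comm}. For $Z_l=C_n(\widehat F_l-G_l)$ this gives the exact recursion
\begin{equation}\label{rec}
Z_l=DZ_{l-1}+\eps B\fb\,h^{-\alpha}d_l+\sigma\sqrt\eps\,\fq\,\xi_l .
\end{equation}

\subsection{Normalized bias and variance}

For $r\eps\le s<(r+1)\eps$ put $D(s)=D^r$ and
$\varphi_n(s)=h^{-\alpha}d_{i-r}$. Solving \eqref{rec} and writing the sums as
integrals, we obtain
\begin{equation}\label{sums}
\begin{aligned}
EZ_i&=D^iZ_0+\int_0^{i\eps}D(s)B\fb\,\varphi_n(s)\,ds,\\
\Cov Z_i&=\sigma^2\int_0^{i\eps}D(s)\fq\fq^*D(s)^*ds ,
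\end{aligned}
\end{equation}
where $i\eps=t_i/h\ge c\log n$. The following estimates are uniform in $f$
and $i$.

1. On $\Sigma_H$ the functions $f,\ldots,f^{(k)}$ are uniformly bounded on
$[0,T+1]$. Hence $G_0=O(1)$, and by \eqref{power}
$$
D^iZ_0=O(h^{-\beta}n^{-\lambda c})=o(1).
$$
For the same reason, the entries of $G_i-F(t_i)$ with $j<k$ are $O(1/n)$, while
the last entry is zero. So the non-random vector $\Delta_i-Z_i$ is
$O(h^{-\beta}/n)=o(1)$.

2. For $r\eps\le s<(r+1)\eps$, the point $t_i-hs$ is within $(k+1)/n$ of every
point of $[t_{i-r},t_{i-r}+k/n]$. Hence
$$
|\varphi_n(s)-\varphi(s)|\le L\big((k+1)\eps\big)^\alpha .
$$
Also $\varphi\in\Phi$, so that $|\varphi(s)|\le Ls^\alpha\le L(1+s)$.

3. For each $s$, $D(s)=(I+\eps B)^{\lfloor s/\eps\rfloor}\to e^{Bs}$. By
\eqref{power}, both matrices are $O(e^{-\lambda s})$. Dominated convergence
gives
$$
\int_0^\infty(1+s)\|D(s)-e^{Bs}\|\,ds\to0 ,
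$$
and this integral involves neither $f$ nor $i$.

Thus, at the cost of $o(1)$, we may drop $D^iZ_0$ in \eqref{sums} and replace
in turn $Z_i$ by $\Delta_i$, $\varphi_n$ by $\varphi$, $D(s)$ by $e^{Bs}$, and
the upper limit by $\infty$. This is \eqref{main}.

\subsection{The risk}

The vector $M(\varphi)$ is bounded on $\Phi$, so \eqref{main} yields
$$
E|\Delta_i|^2=\trace P+|M(\varphi)|^2+o(1).
$$
Every $\varphi\in\Phi$ occurs here. Indeed, it comes from the function
$f\in\Sigma_H$ with $F(0)=0$ and
$f^{(k)}(t)=h^\alpha\big[\varphi(t_i/h)-\varphi\big((t_i-t)_+/h\big)\big]$.
This proves (a).

In case (b), extend $f$ as a polynomial. Then $\varphi(s)=\pm Ls$, and
$\int_0^\infty se^{Bs}ds=B^{-2}$ gives $M(\varphi)=\pm LB^{-1}\fb$. Formula
\eqref{cost} now follows from
\begin{equation}\label{binv}
B(1,q_0,\ldots,q_{k-1})^*=-q_k\fb .
\end{equation}

\subsection{Lower bounds}

For a constant function $f\equiv\theta$ we have $d_l=0$ and
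$G_l=F(t_i)=\theta A^*$, so \eqref{rec} gives
\begin{equation}\label{const}
E\Delta_i=D^iC_n(\widehat F_0-\theta A^*).
\end{equation}
The biases for $\theta=H$ and $\theta=-H$ differ by $2Hh^{-\beta}D^iA^*$. Take
a root $z$ of $p$ with $\re z=-\lambda_0$. For $i\eps\le c'\log n$,
$$
|v(z)D^iA^*|=|z|^k|1+\eps z|^i\ge|z|^k(1-\lambda_0\eps)^i
\ge n^{-\lambda_0c'+o(1)} .
$$
Since $h^{-\beta}=n^{\lambda_0c_0}$, this proves (c).

Now let the noise be Gaussian. The likelihood ratio of $f$ to the zero function
has second moment $e^{S/\sigma^2}$ under the zero function, where
$S=\sum f(t_l)^2$ is taken over the observations that $Y$ uses. By the
Cauchy--Schwarz inequality, for $\theta=f^{(j)}(t)$,
\begin{equation}\label{two}
|\theta|\le E_f|Y-\theta|+E_f|Y|
\le\big(E_f(Y-\theta)^2\big)^{1/2}+e^{S/(2\sigma^2)}\big(E_0Y^2\big)^{1/2}.
\end{equation}
Choose a smooth $\psi\in\Sigma(\beta,L)$ supported in $[-1,1]$ with
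$\psi^{(j)}(0)\ne0$, and let $f(u)=h^\beta\psi((u-t)/h)$. For large $n$ this
$f$ lies in $\Sigma_H$. Moreover, $\theta=h^{\beta-j}\psi^{(j)}(0)$ and
$S\le3nh\cdot h^{2\beta}\max\psi^2=3\max\psi^2$. So \eqref{two} gives the first
inequality of (d). For the second, take $f\equiv H(i+1)^{-1/2}$, for which
$S=H^2$. \qed

\section{Minimization in the one parameter class}\label{sec-4}

This section contains the proof of Theorem \ref{th2}. Put $m=k+1$.

\subsection{Filter gain}

Let $Q$ be symmetric and $\fq=QA^*/\sigma^2$. Multiply \eqref{ric} by $v(z)$ on
the left and by $v(w)^*$ on the right. By \eqref{v}, equation \eqref{ric} is
equivalent to the polynomial identity
\begin{equation}\label{bez}
(z+w)\,v(z)Qv(w)^*=\sigma^2\big(p(z)p(w)-z^mw^m\big)-\gamma^2 .
\end{equation}

\emph{Uniqueness.} Let $Q$ be a positive definite solution. If $p(z)=0$, then
\eqref{bez} with $w=\bar z$ gives $\re z<0$. With $w=-z$ it gives
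\begin{equation}\label{fac}
p(z)p(-z)=(-z^2)^m+\omega^{2m}.
\end{equation}
The right side has the $2m$ simple roots $\pm z_l$, with $z_l$ as in
\eqref{roots}. Those in the left half-plane are $z_0,\ldots,z_k$. Hence
$p(z)=\prod_l(z-z_l)$, and then \eqref{bez} determines $Q$.

\emph{Existence.} Define $\fq$ by $p(z)=\prod_l(z-z_l)$. This polynomial is
real and satisfies \eqref{fac}, so the right side of \eqref{bez} is divisible
by $z+w$. The quotient is symmetric and has degree at most $k$ in each
variable. It therefore equals $v(z)Qv(w)^*$ for a real symmetric $Q$. Comparing
the coefficients of $w^m$ in \eqref{bez} gives $QA^*=\sigma^2\fq$. Thus $Q$
solves \eqref{ric}, which can be rewritten as
$BQ+QB^*+\sigma^2\fq\fq^*+\gamma^2\fb\fb^*=0$. Consequently
$$
Q\ge\gamma^2\int_0^\infty e^{Bs}\fb\fb^*e^{B^*s}ds>0,
$$
the last inequality because $\fb,B\fb,\ldots,B^k\fb$ are the coordinate
vectors.

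\emph{Scaling.} The roots \eqref{roots} are proportional to $\omega$, and
$\gamma^2=\sigma^2\omega^{2m}$. So \eqref{bez} gives
$v(z)Qv(w)^*=\sigma^2\omega^{2k+1}v(z/\omega)Uv(w/\omega)^*$, which is
\eqref{scale}. This proves (a).

\subsection{Comparison with other gains}

For any stable $\fq$, subtracting \eqref{ric} from the equation for $Y$ gives
$$
B\big(Y-Q(\gamma)\big)+\big(Y-Q(\gamma)\big)B^*
+\sigma^2\big(\fq-\fq(\gamma)\big)\big(\fq-\fq(\gamma)\big)^*=0 .
$$
The integral formula for the solution of this equation yields (b).

\subsection{Cost function}

Let $\fq=\fq(\gamma)$. By \eqref{scale}, $Q$ is a smooth function of
$\sigma^2$. Differentiating \eqref{ric} in $\sigma^2$, with $\gamma$ fixed,
gives $BQ'+Q'B^*+\fq\fq^*=0$. Hence $P=\sigma^2Q'$. As $Q_{jj}$ is proportional
to $(\sigma^2)^{1-(2j+1)/(2m)}$,
$$
P_{jj}=\Big(1-\frac{2j+1}{2m}\Big)\sigma^2U_{jj}\,\omega^{2j+1}.
$$
Also $q_k^2=\omega^{2m}$, by \eqref{fac} at $z=0$. Substitution in \eqref{cost}
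gives \eqref{costg}. This is a sum of powers of $\omega$ with positive
coefficients, and both positive and negative exponents occur. It is therefore
strictly convex in $\log\gamma$ and tends to infinity as $\gamma\to0$ and as
$\gamma\to\infty$. This proves (c). \qed

\begin{remark}\label{rem3}
Let $\beta=k+1$. Integration by parts gives
$M(\varphi)=-\int_0^\infty e^{Bs}\fb\,\varphi'(s)ds$, where $\varphi'$ is any
measurable function bounded by $L$. Hence
$$
\overline C(\fq)=\trace P
+L^2\max_{|x|=1}\Big(\int_0^\infty|x^*e^{Bs}\fb|\,ds\Big)^2 .
$$
For $k\ge1$ and $\fq=\fq(\gamma)$ this is strictly larger than $C(\fq)$. To see
this, take $x=-B^{-1}\fb/|B^{-1}\fb|$. The function $g(s)=x^*e^{Bs}\fb$ has
integral $|B^{-1}\fb|$, so it suffices to show that $g$ changes sign. Expand
$x^*=\sum_l\mu_lv(z_l)$ in the Vandermonde basis, so that
$g(s)=\sum_l\mu_le^{z_ls}$. A stable $p$ has positive coefficients, so the
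entries of $x$ are positive by \eqref{binv}. The only possible real root is
$-\omega$, and the entries of $v(-\omega)$ alternate in sign. Hence
$\mu_l\ne0$ for some non-real $z_l$. The rightmost conjugate pair of this kind
dominates as $s\to\infty$, and $g$ oscillates.
\end{remark}

\section{Concluding remark}

The analysis of the tracking estimator reduces to two exact identities. The
recursion \eqref{rec} gives the rate, the limiting risk and the boundary layer.
The identity \eqref{bez} gives the Kalman gain and its roots, and leads to the
cost in closed form. In particular, the constraint on $\gamma$ can be set
explicitly: for $\beta=k+1$, the gain $\fq(\gamma)$ has $c_0<c$ exactly when
$$
\Big(\frac\gamma\sigma\Big)^{1/(k+1)}>
\frac{k+1}{(2k+3)\,c\,\sin\frac{\pi}{2k+2}} .
$$

\end{document}
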